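# A Bandit Regret Theory Based on the Task-Dominance Assumption: Adaptive Minimax Rates for Semi-Adversarial Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bandit algorithms can be optimal for both IID and adversarial losses. Their guarantees revert to the adversarial rate once two arms take turns being the best, even if all other arms are useless. We determine what is achievable between the two extremes. Suppose that only $N$ of the $K$ arms can ever be optimal in conditional mean, and that every other arm always trails the best by at least $\Delta\le 1/8$. We show that the minimax pseudo-regret over $T$ rounds is, up to universal constants,
$$\min\Big\{\sqrt{KT},\ \sqrt{(N-1)T}+\frac K\Delta\ln\Big(e+\frac{T\Delta^2}{K}\Big)\Big\}.$$
A single algorithm attains this rate against adaptive adversaries without knowing $N$ or $\Delta$. This settles the bandit form of the semi-adversarial adaptivity problem, previously solved under full information. We also prove that Tsallis-INF with importance-weighted estimates can suffer regret of order $\sqrt{KT}$ when $N=2$ and $\Delta$ is constant.

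## 1 Introduction

Regret theories for multi-armed bandits fall into two groups. (1) The first assumes Independent and Identically Distributed (IID) losses and obtains regret logarithmic in the horizon [2]. (2) The second assumes nothing about the losses and obtains the rate $\sqrt{KT}$ [3], [4]. Best-of-both-worlds algorithms such as Tsallis-INF [9] attain both rates at once.

Neither group describes an environment that is unpredictable in only a few respects. A hidden factor may decide which of two arms is better, while hundreds of other arms are poor choices whatever that factor does. The IID theory does not apply here, and the adversarial theory charges for all $K$ arms.

Zheng et al. [1] addressed a similar mismatch in supervised learning. Their Independent and Task-Identically Distributed (ITID) assumption fixes only the law of the task-correlated variables and lets the rest vary from sample to sample. They propose to bound the error by a task-complexity term plus the influence of the remaining variables, counted one variable at a time.

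The laws with a given marginal form a convex set. Carried over to sequential decisions, the ITID assumption therefore leads to the semi-adversarial model of Bilodeau, Negrea and Roy [14], in which an adversary chooses loss distributions from an unknown convex set. Under full information, one algorithm is minimax optimal along this whole spectrum [14], [15]. Is the same true when the learner sees only the loss of the arm it plays? To our knowledge this has remained open.

We answer it affirmatively. Our bound resembles in form that of [1], although we use none of its theorems. There are four contributions.

- **Data generating assumption.** We isolate a condition, task dominance, that is implied by the ITID assumption and by every convex constraint.
- **Task-related regret bound.** We bound the regret by a term for the relevant arms plus a logarithmic term for the others. The bound extends to unequal gaps and to bounded violations of the assumption.
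- **Algorithm.** We move part of each arm's estimated deficit into a reserve that later observations cannot erase. The cost of doing so obeys an addition rule over the arms.
- **Validation.** We give a matching lower bound, and we prove that Tsallis-INF does not attain it.

Section 2 gives notation and related work. Section 3 states the assumption and the regret bounds. Section 4 develops the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminary and Related Work

### 2.1 Notations

There are $K\ge2$ arms and a known horizon $T\ge K$. In round $t$ the environment chooses a law for $\ell_t\in[0,1]^K$ as a function of the entire history. The learner draws $A_t\sim p_t$, independently of $\ell_t$ given the history, and observes only $\ell_{t,A_t}$. We write $\mathbb E_t$ for expectation given the history before round $t$, and $\mu_t=\mathbb E_t\ell_t$. The pseudo-regret is
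$$\mathrm{Reg}_T=\max_j\ \mathbb E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,j}).$$

The estimated *deficit* of arm $i$ relative to the learner is
$$D_{t,i}=\sum_{s\le t}r_{s,i},\qquad r_{t,i}=\ell_{t,A_t}\Big(\frac{\mathbb 1\{A_t=i\}}{p_{t,i}}-1\Big).$$
Direct calculation gives
$$r_{t,i}\ge-1,\qquad \langle p_t,r_t\rangle=0,\qquad \mathbb E_tr_{t,i}=\mu_{t,i}-\langle p_t,\mu_t\rangle,\qquad \mathbb E_tr_{t,i}^2\le\frac{1-p_{t,i}}{p_{t,i}}.\tag{1}$$
In particular, $\mathrm{Reg}_T=\max_j\mathbb E[-D_{T,j}]$. When a routine is restarted, its clock and its sums restart too.

The symbol $\lesssim$ hides only universal constants, and $\|X\|=(\mathbb EX^2)^{1/2}$. For $h>0$ we put
$$\psi(h)=h\ln(e+KT/h^2).$$
This function is increasing: with $v=e+KT/h^2$, its derivative is $\ln v-2+2e/v\ge\ln 2$.

### 2.2 Best-of-Both-Worlds Theory

Simultaneous guarantees for IID and adversarial losses began with [5], [6], [7]. Wei and Luo [8] allowed the distributions to change, provided that one fixed arm stays best by a margin. Zimmert and Seldin [9] obtained optimal orders in that regime and in the adversarial one with Tsallis-INF. Masoudian and Seldin [10] refined the logarithm.

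With importance-weighted estimates and a parameter $\alpha>0$, Tsallis-INF plays
$$p_t=\arg\max_p\Big\{2\sqrt{\alpha t}\sum_i\sqrt{p_i}-\langle p,D_{t-1}\rangle\Big\}.$$
Its regret is controlled by the observable quantity
$$Z_t=\sum_{s\le t}\frac{S_s}{\sqrt s},\qquad S_s=\sum_i\sqrt{p_{s,i}}-1 .$$

Pseudo-regret is the appropriate criterion for such results. Auer and Chiang [7] showed that $O(\log T)$ pseudo-regret on IID losses rules out $\tilde O(\sqrt T)$ expected regret against adaptive adversaries, where the maximum over arms is taken inside the expectation.

### 2.3 Non-IID Regret Theories

Several intermediate regimes have been studied for bandits. These include bounded corruption [20], [9], several optimal arms [11], [12], and self-play in zero-sum games, where the bounds depend on the equilibrium [13]. Under full information and an arbitrary convex constraint, regret $O(\sqrt{T\log N}+(\log K)/\Delta)$ is achievable adaptively [15], improving on [14].

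Two obstacles keep these results from answering our question. First, the self-bounding argument of [9] needs the regret to be large whenever poor arms are played often. This fails when the best arm changes, because losses on poor arms can be offset by gains over the best fixed arm. Second, the full-information argument compares cumulative losses. A bandit learner knows the cumulative loss of a rarely played arm only up to an error comparable to its deficit. A later recovery can therefore make a useless arm look like a leader.

Our algorithm draws on several known devices:

- the potential of [4], in the normalized form of [16];
- loss corrections that cancel stability terms [8];
- uneven regret guarantees across arms [18];
- setting aside part of a running maximum [17];
- restarts when an observable regret bound doubles [8].

The new parts are the way the reserve is built and spent, and the exit-time bound of Theorem 4, which replaces self-bounding.

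## 3 Task-Dominance Assumption and Task-related Regret Bound

### 3.1 Generative Variables and Task Dominance

**Definition 1 (ITID loss process).** The losses are $\ell_t=\phi(G_{Y,t},G_{U,t})$ for a fixed function $\phi$ of two finite-valued variables. Given any history, $G_{Y,t}$ has the same marginal law. The joint law of the pair is otherwise arbitrary.

In such a process $\mu_t$ stays in a fixed convex set. We use only the following consequence.

**Assumption 1 (Task dominance).** There is a nonempty set $I$ of arms such that each $i\notin I$ has a gap $\Delta_i\in(0,1]$ and a distribution $q_i$ on $I$ satisfying, after every history,
$$\mu_{t,i}\ge\langle q_i,\mu_t\rangle+\Delta_i .$$

We call the arms in $I$ *relevant* and the others *irrelevant*. We write $N=|I|$, and $\Delta$ denotes any positive lower bound on the gaps. The learner knows none of $I$, $\Delta_i$ and $q_i$. Every environment satisfies the assumption with $N=K$.

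**Lemma 1.** Suppose that $\mu_t$ always lies in a convex set $\mathcal M\subseteq[0,1]^K$. Then Assumption 1 holds with
$$\Delta_i=\inf_{\mu\in\mathcal M}\big(\mu_i-\min_j\mu_j\big),\qquad I=\{i:\Delta_i=0\}.$$

The proof is in Appendix A. Thus the assumption covers the model of [14], with $N$ effective arms and effective gap $\Delta$.

**Example 1.** Let $G_U\in\{0,1\}$ be arbitrary, and let arms 1 and 2 have losses $G_U$ and $1-G_U$. Let the other losses be Bernoulli$(3/4)$ coordinates of $G_Y$. Then $N=2$, $\Delta=1/4$ and $q_i=(1/2,1/2)$. No single arm dominates an irrelevant arm, and either relevant arm may be the worst of all for a long time.

### 3.2 Regret Bound Based on Task Dominance

We first state the special case of an exact assumption and a common gap. The algorithm, AdaReserve, takes only $K$ and $T$ as input.

**Theorem 1.** Under Assumption 1, AdaReserve satisfies
$$\mathrm{Reg}_T\lesssim \mathcal R(N,\Delta):=\min\Big\{\sqrt{KT},\ \sqrt{(N-1)T}+\frac K\Delta\ln\Big(e+\frac{T\Delta^2}K\Big)\Big\}.$$

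In Example 1 this is $O(\sqrt T+K\log T)$. For $K=T^{1/3}$ it improves the adversarial guarantee from $T^{2/3}$ to $T^{1/2}$.

The general case allows unequal gaps and a bounded violation of the assumption.

**Definition 2 ($\gamma$-dominance).** The environment has $\gamma$-dominance if Assumption 1 holds with $\Delta_i$ replaced by $\Delta_i-c_t$ in round $t$. Here $c_t\ge0$ is determined by the history before round $t$, and $\sum_tc_t\le\gamma$ always.

**Theorem 2.** Suppose that the environment has $\gamma$-dominance. Put $H=\sum_{i\notin I}1/\Delta_i$, $J=\lceil\log_2K\rceil$ and
$$B=\begin{cases}\psi(H)&N=1,\\ \min\{\psi(K/\Delta),\ J\psi(H)\}&1<N<K,\\ 0&N=K.\end{cases}$$
Then AdaReserve satisfies
$$\mathrm{Reg}_T\lesssim\sqrt{(N-1)T}+B+\sqrt{\gamma B}.$$

Both theorems are proved in Appendix D. The three terms measure the complexity of the task, the influence of the irrelevant arms, and the violation. The endpoints $N=1$ and $N=K$ recover the known orders [9], [10]. The new content is the range between them.

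## 4 Application: Limiting the Influence of Irrelevant Arms

### 4.1 Keeping a Reserve for Each Arm

The main routine receives a regret budget $R\ge\sqrt K$. It splits each arm's shifted deficit into a free part $y$ and a reserve. The free part determines how often the arm is played. Whenever it exceeds a cap, the excess is deposited in the reserve. The total deposited, $F$, never decreases.

The reserve is returned slowly, as a small artificial loss in every round. Intuitively, this keeps a gap open between the learner and an arm that was once far behind.

The *levels* are the numbers $M\in\{R,2R,4R,\dots\}$. Define
$$L=\ln(e+KT/R^2),\qquad \rho=\frac R{KL},\qquad g(t,\theta)=\min\big\{(t\theta)^{-1/2},\ \theta^{1/2}t^{-3/2}\big\},$$
and the spending schedule
$$\beta(t,M)=\frac1{576}\Big(g(t,T)+g(t,\rho M)+\frac1J\sum_{k=1}^Jg(t,2^k\rho M)\Big).$$
Each second argument of $g$ is a guess of the time at which the arm will leave level $M$.

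The function $g(\cdot,\theta)$ is decreasing, has integral $4$ over $(0,\infty)$, and is at most $1/t$. Hence
$$\sum_{t\ge1}\beta(t,M)\le\frac1{48},\qquad t\beta(t,M)\le1.\tag{2}$$

**Algorithm 1: Reserve$(R)$.** Set $x_{0,i}=F_{0,i}=R$ and $\Lambda_0=0$. For $t=1,2,\dots$:

1. Let $M_{t,i}$ be the largest level not exceeding $F_{t-1,i}$. Put $\beta_{t,i}=\beta(t,M_{t,i})$ and $\kappa_{t,i}=\sqrt{t\beta_{t,i}}$.
2. For an offset $\lambda\ge0$, define the deposit and the free part by
$$z_i(\lambda)=\frac{(x_{t-1,i}+\lambda-\kappa_{t,i}F_{t-1,i})_+}{1+\kappa_{t,i}},\qquad y_i(\lambda)=x_{t-1,i}+\lambda-z_i(\lambda).$$
Let $\lambda_t$ be the smallest $\lambda\ge0$ with $\sum_i4t/y_i(\lambda)^2\le1$.
3. Put $y_{t,i}=y_i(\lambda_t)$, $z_{t,i}=z_i(\lambda_t)$, $F_{t,i}=F_{t-1,i}+z_{t,i}$ and $\Lambda_t=\Lambda_{t-1}+\lambda_t$.
4. If $\Lambda_t>R$, stop without playing.
5. Play $p_{t,i}$ proportional to $w_{t,i}=4t/y_{t,i}^2$.
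6. Put $x_{t,i}=y_{t,i}+r_{t,i}+b_{t,i}$, where $b_{t,i}=\beta_{t,i}M_{t,i}$.

Step 2 is a monotone search in one variable. All the other steps are explicit.

### 4.2 Addition Rule for Arm Influence

In the next two theorems, Reserve$(R)$ starts after an arbitrary history with $n\le T$ rounds remaining, and runs to the end with step 4 disabled. Expectations are conditional on that history.

Define the *exit time* of arm $i$ from level $M$ by
$$\tau_{i,M}=\min\big\{n,\ \min\{t:F_{t,i}\ge2M\}\big\},$$
and the *influence* of arm $i$ by
$$\mathrm{Inf}_i=\sum_M\frac1M\Big(4\max_{t\le\tau_{i,M}}\frac1{\beta(t,M)}+50\sum_{t\le\tau_{i,M}}\frac1{t\beta(t,M)}\Big).$$

**Theorem 3.** In every environment, $-D_{t,j}\le2R+\Lambda_t$ for all $t$ and $j$, and
$$\mathbb E\Lambda_n\le48\sqrt K+\sum_{i=1}^K\mathbb E\,\mathrm{Inf}_i .$$

The proof is in Appendix B. The influence of an arm depends only on how quickly its total deposit doubles. It does not matter how small the free part becomes in between.

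### 4.3 Measuring the Influence of an Irrelevant Arm

**Theorem 4.** Under $\gamma$-dominance, every $i\notin I$ and every level $M$ satisfy
$$\|\tau_{i,M}\|\le\frac{11(M+\gamma)}{\Delta_i}.$$

The proof is in Appendix C. When $\gamma=0$, an irrelevant arm leaves level $M$ in time of order $M/\Delta_i$, as it would with IID losses.

The difficulty is that the arms dominating $i$ may have very noisy estimates. The cap makes their noise small compared with their own reserves, so the reserves absorb it.

### 4.4 Obtaining Adaptivity by Doubling the Budget

**Algorithm 2: AdaReserve.** For stages $m=0,1,2,\dots$, put $R_m=2^m\sqrt K$ and do the following until $T$ rounds have been played.

1. Run a fresh copy of Tsallis-INF with $\alpha=4$. Stop it, without playing, at the first $t$ with $Z_t>R_m$.
2. Run a fresh copy of Reserve$(R_m)$ until it stops.

Step 1 serves only the case $N=1$. Each stage plays at least one round, since $Z_1<\sqrt K$.

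## 5 Theoretical Validation

### 5.1 Validation of the Rate

**Theorem 5.** Let $1\le N\le K\le T$ and $0<\Delta\le1/8$. For every learner, even one that knows $N$ and $\Delta$, some IID environment satisfies Assumption 1 with these parameters and has $\mathrm{Reg}_T\gtrsim\mathcal R(N,\Delta)$.

The proof, in Appendix E, is a standard change of measure. Together with Theorem 1 it gives the following.

**Corollary 1.** In this range, the minimax pseudo-regret under Assumption 1 is $\Theta(\mathcal R(N,\Delta))$, and AdaReserve attains it for all $(N,\Delta)$ at once.

The hard instances are IID. Within this class, therefore, dropping the IID assumption costs only a constant factor.

### 5.2 Validation of the Need for a New Algorithm

**Theorem 6.** For every $\alpha>0$ there are $c,\Delta>0$ with the following property. For every $K\ge3$ and all sufficiently large $T$, some environment satisfies Assumption 1 with $N=2$ and gap $\Delta$, and Tsallis-INF with parameter $\alpha$ has $\mathrm{Reg}_T\ge c\sqrt{KT}$ in it.

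The proof is in Appendix F. The adversary waits for the loss of one relevant arm to be overestimated. It then brings the irrelevant arms into an apparent tie with the leader. In the same environment, AdaReserve has regret $O(\sqrt T+K\log T)$.

## 6 Conclusion and Future Work

One bandit algorithm is minimax optimal along the whole spectrum from IID to adversarial losses. Its regret is the adversarial rate for the relevant arms plus a logarithmic price for the others.

Three theoretical questions remain. (1) Our algorithm uses the horizon, and we do not know whether an anytime algorithm attains the same rate. (2) For unequal gaps and $N\ge2$, we do not know whether the factor $J$ in Theorem 2 is needed. (3) Theorem 6 does not cover the reduced-variance estimator of [9].

On the application side, our constants are not optimized and we report no experiments. Extending reserves to contextual and combinatorial bandits is a natural next step.

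## Appendix

### A Proof of Lemma 1 and a Bound for Tsallis-INF

*Proof of Lemma 1.* For $\mu\in\mathcal M$, any arm minimizing $\mu_j$ belongs to $I$. Hence
$$\Delta_i=\inf_{\mu\in\mathcal M}\max_q\big(\mu_i-\langle q,\mu\rangle\big),$$
where $q$ ranges over the distributions on $I$. Replacing $\mathcal M$ by its closure does not change the infimum. The minimax theorem then exchanges the two operations, and the maximizing $q$ is $q_i$. ∎

We will use the following inequality twice. For $a>0$, $y\ge2$ and $r\ge-1$,
$$\frac a{y+r}=\frac ay-\frac a{y^2}r+\frac a{y^2}\frac{r^2}{y+r}\le\frac ay-\frac a{y^2}r+\frac a{y^2}\frac{2r^2}y.\tag{3}$$

The next lemma is essentially from [9]. We prove it because we need it at stopping times. Define
$$\Psi_t(D)=\max_p\Big\{2\sqrt{\alpha t}\Big(\sum_i\sqrt{p_i}-1\Big)-\langle p,D\rangle\Big\},\qquad V_t=\Psi_t(D_t).$$

**Lemma 2.** Tsallis-INF has $V_0=0$ and $V_t\ge-D_{t,j}$ for all $j$. If $\alpha t\ge4$, then
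$$\mathbb E_tV_t\le V_{t-1}+\big(2\sqrt\alpha+4/\sqrt\alpha\big)S_t/\sqrt t .$$

*Proof.* The value of $V_0$ is immediate, and the lower bound follows by taking $p$ to be a vertex.

Put $a=\alpha t$. Since $p_t$ attains $\Psi_t(D_{t-1})$,
$$\Psi_t(D_{t-1})\le V_{t-1}+2\sqrt\alpha\,(\sqrt t-\sqrt{t-1})S_t\le V_{t-1}+2\sqrt\alpha\,S_t/\sqrt t .$$
The optimality conditions give $p_{t,i}=a/y_i^2$, where $y_i=D_{t-1,i}+\nu\ge\sqrt a\ge2$ for some $\nu$. Therefore
$$\Psi_t(D_{t-1})=\nu-2\sqrt a+\sum_i\frac a{y_i}.$$
The inequality $2\sqrt{ap}-pu\le a/u$ for $u>0$ gives
$$V_t\le\nu-2\sqrt a+\sum_i\frac a{y_i+r_{t,i}}.$$
By (1) and (3),
$$\mathbb E_tV_t-\Psi_t(D_{t-1})\le\frac2{\sqrt a}\sum_i\sqrt{p_{t,i}}\,(1-p_{t,i})\le\frac4{\sqrt a}\sum_i(\sqrt{p_{t,i}}-p_{t,i})=\frac{4S_t}{\sqrt a}.\qquad∎$$

### B Proof of Theorem 3

We first check that Algorithm 1 is well defined. Dropping indices,
$$y(\lambda)=\min\Big\{x+\lambda,\ \frac\kappa{1+\kappa}(x+\lambda+F)\Big\}.$$
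If $x>0$, this function is positive, continuous, increasing and unbounded. Thus $\lambda_t$ exists and $\sum_iw_{t,i}\le1$, with equality whenever $\lambda_t>0$. It follows that
$$y_{t,i}\ge2\sqrt t,\qquad x_{t,i}\ge y_{t,i}/2>0,\qquad p_{t,i}\ge w_{t,i},\qquad y_{t,i}\le\kappa_{t,i}F_{t,i}\le F_{t,i}.\tag{4}$$
Moreover, $y_{t,i}=\kappa_{t,i}F_{t,i}$ whenever $z_{t,i}>0$.

All variables of round $t$, except $r_t$ and $x_t$, are determined before the round is played. By induction on $t$, all variables are bounded by constants depending only on $K$, $T$ and $R$. Every moment below is therefore finite.

**Lemma 3.** With $r_{0,i}=0$, for all $t\ge0$ and all $i$,
$$\tfrac12F_{t,i}\le2R+\Lambda_t+D_{t,i}\le2F_{t,i}+r_{t,i},\qquad\sum_{s\le t}\frac1{p_{s,i}}\le\frac{F_{t,i}^2}{16}.$$

*Proof.* We drop the index $i$. The case $t=0$ is immediate. The updates give
$$2R+\Lambda_t+D_t=x_t+F_t-\sum_{s\le t}b_s .$$
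The levels visited up to round $t$ sum to at most $2F_t$, so (2) gives $\sum_{s\le t}b_s\le F_t/24$. This proves the lower bound. The upper bound follows from $x_t-b_t=y_t+r_t\le F_t+r_t$.

By (4), $1/p_s\le y_s^2/(4s)\le\beta_sF_s^2/4$. The squares of the levels not exceeding $F_t$ sum to at most $4F_t^2/3$. We split the rounds $s\le t$ into two groups.

- Rounds with $F_s<2M_s$ have $1/p_s\le\beta(s,M_s)M_s^2$. By (2), they contribute at most $F_t^2/36$.
- Rounds with $F_s\ge2M_s$ raise the level, so they have distinct values of $M_{s+1}\le F_t$. Since $F_s<2M_{s+1}$, each has $1/p_s\le M_{s+1}^2/48$. They also contribute at most $F_t^2/36$.

The total is at most $F_t^2/18$. ∎

*Proof of Theorem 3.* The first claim follows from Lemma 3. For the second, use the potential
$$\Phi_t=\sum_i\frac{4(t+1)}{x_{t,i}}\ge0,\qquad \Phi_0=\frac{4K}R\le4\sqrt K .$$

*Offset and deposits.* Convexity of $u\mapsto4t/u$ gives
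$$\frac{4t}{y_{t,i}}\le\frac{4t}{x_{t-1,i}}-w_{t,i}(\lambda_t-z_{t,i}).$$
Since $\lambda_t\sum_iw_{t,i}=\lambda_t$, summing over the arms yields
$$\lambda_t+\sum_i\frac{4t}{y_{t,i}}\le\Phi_{t-1}+\sum_iw_{t,i}z_{t,i}.\tag{5}$$

*Play.* Fix an arm and drop indices. Its term in $\Phi_t$ is
$$\frac{4t}{y+r}-\frac{4tb}{(y+r)(y+r+b)}+\frac4{y+r+b}.$$
We bound the three fractions in turn.

- By (1), (3) and $w\le p$, the first has conditional mean at most $4t/y-w\,\mathbb E_tr+2/y$.
- The second is convex and decreasing in $r$, and $\mathbb E_tr\le1\le y/2$. By Jensen's inequality, its conditional mean is at least $tb/(y(y+b))$.
- The third is at most $8/y$, by (4).

Since $\sum_iw_{t,i}r_{t,i}=0$, we obtain
$$\mathbb E_t\Phi_t\le\sum_i\frac{4t}{y_{t,i}}+\sum_i\Big(\frac{10}{y_{t,i}}-\frac{tb_{t,i}}{y_{t,i}(y_{t,i}+b_{t,i})}\Big).\tag{6}$$

If $b\le y$, the bracket is at most $10/y-tb/(2y^2)\le50/(tb)$. If $b>y$, it is at most $(10-t/2)/y$, which is nonpositive for $t\ge20$. For the earlier rounds, Cauchy–Schwarz gives $\sum_i10/y_{t,i}\le5\sqrt{K/t}$. This sums to at most $44\sqrt K$ over $t<20$.

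*Summation.* Adding (5) and (6) over the rounds gives
$$\mathbb E\Lambda_n\le48\sqrt K+\sum_i\mathbb E\sum_{t\le n}\Big(w_{t,i}z_{t,i}+\frac{50}{tb_{t,i}}\Big).$$
The rounds with $M_{t,i}=M$ are consecutive and satisfy $t\le\tau_{i,M}$. In these rounds $b_{t,i}=M\beta(t,M)$, which accounts for the second term of $\mathrm{Inf}_i$.

A positive deposit forces $w_{t,i}=4/(\beta(t,M)F_{t,i}^2)$. Hence
$$w_{t,i}z_{t,i}\le\frac4{\beta(t,M)}\Big(\frac1{F_{t-1,i}}-\frac1{F_{t,i}}\Big).$$
Over the rounds at level $M$, these differences telescope to at most $1/M$. This accounts for the first term of $\mathrm{Inf}_i$. ∎

### C Proof of Theorem 4

Write $q=q_i$ and $\sigma=\tau_{i,M}-1$. The event $\{t\le\sigma\}$ equals $\{t<n,\ F_{t,i}<2M\}$, so it is determined before round $t$. Also $F_{\sigma,i}<2M$. Define
$$u_t=r_{t,i}-\langle q,r_t\rangle,\qquad X=\sum_{t\le\sigma}(u_t-\mathbb E_tu_t),\qquad Q=\langle q,F_\sigma\rangle .$$

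By (1) and $\gamma$-dominance,
$$\sum_{t\le\sigma}\mathbb E_tu_t\ge\Delta_i\sigma-\gamma .$$
On the other hand, the common shift $2R+\Lambda_\sigma$ cancels in the difference of deficits, so Lemma 3 gives
$$\sum_{t\le\sigma}u_t=D_{\sigma,i}-\langle q,D_\sigma\rangle\le4M+r_{\sigma,i}-Q/2 .$$
Therefore
$$\Delta_i\sigma+Q/2\le4M+\gamma+|r_{\sigma,i}|+|X|.\tag{7}$$

We now bound the two random terms on the right. By (1) and Lemma 3,
$$\mathbb Er_{\sigma,i}^2\le\mathbb E\sum_{t\le\sigma}r_{t,i}^2\le\mathbb E\sum_{t\le\sigma}\frac1{p_{t,i}}\le\frac{M^2}4 .$$
Minkowski's inequality and Lemma 3 give, on every path,
$$\Big(\sum_{t\le\sigma}\mathbb E_tu_t^2\Big)^{1/2}\le\Big(\sum_{t\le\sigma}\frac1{p_{t,i}}\Big)^{1/2}+\sum_jq(j)\Big(\sum_{t\le\sigma}\frac1{p_{t,j}}\Big)^{1/2}\le\frac M2+\frac Q4 .$$
Orthogonality of martingale increments then gives $\|X\|\le M/2+\|Q\|/4$.

Taking norms in (7),
$$\|\Delta_i\sigma+Q/2\|\le5M+\gamma+\|Q\|/4 .$$
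Both summands on the left are nonnegative. Keeping only the second shows that $\|Q\|/4\le5M+\gamma$. Keeping only the first then gives $\Delta_i\|\sigma\|\le10M+2\gamma$. The claim follows from $\tau_{i,M}=\sigma+1$ and $1\le M/\Delta_i$. ∎

### D Proof of Theorems 1 and 2

Put
$$R^*=A\Big(\sqrt{(N-1)T}+B+\sqrt{\gamma B}\Big)$$
for a large universal constant $A$. We have $R^*\ge\sqrt K$, because $T\ge K$, and because $B\ge K-1$ when $N=1$.

**Lemma 4.** Suppose that a stage starts with budget $R\ge R^*$. Conditionally on any history before it, the probability that another stage starts is at most $1/4$.

*Proof.* Another stage starts only if both routines stop. Disabling a routine's stopping test does not change the probability that its threshold is crossed. We may therefore analyze either routine run over all $n$ remaining rounds.

*Case $N=1$.* This is the self-bounding argument of [9], [10]. Let
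$$P=\mathbb E\sum_{t\le n}\sum_{i\notin I}\Delta_ip_{t,i}$$
for Tsallis-INF. Its regret against the relevant arm is at least $P-\gamma$, so Lemma 2 gives $P\le6\,\mathbb EZ_n+\gamma$.

We have $S_t\le\sqrt K$, and also
$$S_t\le\sum_{i\notin I}\sqrt{p_{t,i}}\le\Big(H\sum_{i\notin I}\Delta_ip_{t,i}\Big)^{1/2}.$$
Use the first bound for $t\le H^2/K$. For later rounds use the second, together with Cauchy–Schwarz and $\sum_{H^2/K<t\le T}1/t\le2\ln(e+KT/H^2)$. This gives
$$\mathbb EZ_n\le2H+\sqrt{2BP}\le2B+\sqrt{2B(6\,\mathbb EZ_n+\gamma)} .$$
Hence $\mathbb EZ_n\lesssim B+\sqrt{\gamma B}$. Markov's inequality gives $\Pr(Z_n>R)\le1/4$ when $A$ is large.

*Case $N\ge2$.* We bound $\Pr(\Lambda_n>R)$ for Reserve$(R)$. Note that
$$1/g(t,\theta)\le\sqrt{t\theta}+t^{3/2}/\sqrt\theta .$$
Suppose that $\beta(\cdot,M)\ge\pi g(\cdot,\theta)/576$. Then the level-$M$ term of $\mathrm{Inf}_i$ is
$$\lesssim\frac1{\pi M}\Big(\sqrt{\tau_{i,M}\,\theta}+\tau_{i,M}^{3/2}/\sqrt\theta\Big).\tag{8}$$

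For $i\in I$, take $\theta=T$ and $\pi=1$. Summing over the levels gives $\mathrm{Inf}_i\lesssim T/R$.

For $i\notin I$, put $\rho_i=11(1+\gamma/R)/\Delta_i$. Theorem 4 gives
$$\|\tau_{i,M}\|/M\le\min\{\rho_i,\ T/M\}.$$
Let $\hat\rho=2^k\rho$ with $0\le k\le J$. The guess $\theta=\hat\rho M$ has weight $\pi=1$ if $k=0$, and $\pi=1/J$ otherwise. Whenever $\rho_i\le s\le\hat\rho$, (8) and Jensen's inequality give
$$\mathbb E\,\mathrm{Inf}_i\lesssim\frac{\sqrt{\hat\rho}}\pi\sum_M\sqrt{\min\{s,T/M\}}\lesssim\frac{\sqrt{\hat\rho s}}\pi\Big(1+\Big(\ln\frac T{Rs}\Big)_+\Big).\tag{9}$$

Observe that $T/(R\rho)=LKT/R^2\le e^{2L}$. Fix $\varepsilon\in(0,1)$ and apply (9) in one of two ways.

- If $\rho_i\le\varepsilon\rho$, take $s=\varepsilon\rho$ and $\hat\rho=\rho$. Then $\mathbb E\,\mathrm{Inf}_i\lesssim\sqrt\varepsilon\,\rho\,(L+\ln(1/\varepsilon))\lesssim\varepsilon^{1/4}R/K$.
- If $\varepsilon\rho<\rho_i\le K\rho$, let $s=\hat\rho$ be the smallest admissible value that is at least $\rho_i$. Then $\rho\le\hat\rho\le2\rho_i/\varepsilon$, so $\mathbb E\,\mathrm{Inf}_i\lesssim JL\rho_i/\varepsilon$.

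Provided that every $\rho_i\le K\rho$, Theorem 3 and Markov's inequality give a universal $C_0$ with
$$\Pr(\Lambda_n>R)\le C_0\Big(\frac{\sqrt K}R+\frac{NT}{R^2}+\varepsilon^{1/4}+\frac{JL}{\varepsilon R}\sum_{i\notin I:\ \rho_i>\varepsilon\rho}\rho_i\Big).\tag{10}$$

Fix $\varepsilon$ so that $C_0\varepsilon^{1/4}\le1/8$. The first two terms in the bracket sum to at most $1/A+2/A^2$. If $N=K$, the last sum is empty. Otherwise $R\ge R^*$ gives $(1+\gamma/R)B\le2R/A$, and there are two possibilities.

- Suppose $B=\psi(K/\Delta)$. Then $R\ge K/\Delta$, so $LK/\Delta\le B$. Hence every $\rho_i\le22\rho/A\le\varepsilon\rho$ for large $A$, and the last sum is empty.
- Suppose $B=J\psi(H)$. Then $R\ge H$, so $JLH\le B$. Hence $JL\sum_{i\notin I}\rho_i\le22R/A$. For large $A$ this implies $\rho_i\le R/L=K\rho$. The last term of (10) is at most $22/(\varepsilon A)$.

In every case, (10) is at most $1/4$ once $A$ is large enough. ∎

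*Proof of Theorem 2.* Fix a comparator $j$ and condition on the start of stage $m$. Since $Z_t$ is known before round $t$, Lemma 2 and optional stopping show that Tsallis-INF contributes at most $6R_m$ to $\mathbb E\sum_t(-r_{t,j})$. By Theorem 3 and step 4, Reserve contributes at most $3R_m$. Thus
$$\mathrm{Reg}_T\le9\sum_mR_m\Pr(\text{stage }m\text{ starts}).$$

Let $m^*$ be the first index with $R_{m^*}\ge R^*$, so that $R_{m^*}\le2R^*$. By Lemma 4, stage $m^*+k$ starts with probability at most $4^{-k}$. The sum is therefore at most $3R_{m^*}$, and $\mathrm{Reg}_T\le54R^*$. ∎

*Proof of Theorem 1.* Apply Theorem 2 with $\gamma=0$. Since $\psi$ is increasing, $B\le\psi(K/\Delta)$. Applying Theorem 2 again with all arms relevant gives the bound $\sqrt{KT}$. ∎

### E Proof of Theorem 5

We use two standard facts [19, Theorem 14.2 and Lemma 15.1].

- For any laws $P,P'$ and any event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.
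- If two IID bandits differ in one arm only, the divergence between their laws of histories equals the expected number of pulls of that arm under the first law, times the divergence between the two loss distributions.

Fix $2\le k\le K$ and $0<\delta\le1/8$. Under $P$, arm 1 is Bernoulli$(1/2-\delta)$, arms $2,\dots,k$ are Bernoulli$(1/2)$, and the other arms have loss 1. Let $i\in\{2,\dots,k\}$ have the fewest expected pulls under $P$. Obtain $P'$ by changing its mean to $1/2-2\delta$.

Let $\bar R$ be the larger of the two regrets. Under $P$, arm $i$ is pulled at most $\bar R/(\delta(k-1))$ times in expectation. The divergence per pull is $-\frac12\ln(1-16\delta^2)\le11\delta^2$. Hence
$$\mathrm{KL}(P,P')\le v:=\frac{11\delta\bar R}{k-1}.$$

Let $E$ be the event that arm 1 is pulled at most $T/2$ times. Then
$$2\bar R\ge\frac{T\delta}2\big(P(E)+P'(E^c)\big)\ge\frac{T\delta}4e^{-v}.$$
It follows that $e^{2v}-1\ge ve^v\ge T\delta^2/k$, and so
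$$\bar R\ge\frac{k-1}{22\delta}\ln\Big(1+\frac{T\delta^2}k\Big).$$

We apply this bound twice.

- If $N\ge2$, take $k=N$ and $\delta=\frac18\sqrt{N/T}$. Both environments satisfy Assumption 1 with $I=\{1,\dots,N\}$, and $\bar R\gtrsim\sqrt{NT}$.
- For any $N$, take $k=K$ and $\delta=\max\{\Delta,\frac18\sqrt{K/T}\}$. Each environment satisfies Assumption 1 for any $I$ containing its best arm, and $\bar R\gtrsim\min\{\sqrt{KT},\psi(K/\Delta)\}$.

The larger of these bounds is $\gtrsim\mathcal R(N,\Delta)$. ∎

### F Proof of Theorem 6

Call arms $3,\dots,K$ *clones*. The environment uses three types of deterministic loss vector.

| Type | Arm 1 | Arm 2 | Each clone |
|---|---|---|---|
| A | $0$ | $1$ | $3\Delta$ |
| B | $1$ | $0$ | $1-\Delta$ or $1$ |
| C | $0$ | $1$ | $1$ |

For $\Delta\le1/3$, all three satisfy Assumption 1 with $I=\{1,2\}$ and $q_i=(1-2\Delta,2\Delta)$. We measure regret against arm 1. It is nonnegative in rounds of types A and C.

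Put
$$Y=\sqrt{KT},\qquad T_1=\lfloor\xi T\rfloor,\qquad T_2=100T_1,\qquad T_3=\lfloor T/2\rfloor .$$
We will choose $\xi\le1/200$ in terms of $\alpha$, then $\Delta$, and finally take $T$ large in terms of $\alpha$ and $K$.

Let $\hat L_{t,i}=\sum_{s\le t}\ell_{s,i}\mathbb 1\{A_s=i\}/p_{s,i}$, and put
$$d_{t,i}=D_{t,i}-D_{t,1}=\hat L_{t,i}-\hat L_{t,1}.$$
As in Lemma 2, $p_{t,i}=\alpha t/y_{t,i}^2$ with $y_{t,i}=y_{t,1}+d_{t-1,i}>0$. The environment can compute all these quantities from the history.

**Step 1: Arm 2 is overestimated with constant probability.** Use type A up to round $T_1$. Then $d_{t,i}$ is nonnegative and nondecreasing, and arm 1 has the largest probability. Thus $y_{t,1}^2\le\alpha tK$, and
$$\frac{d_{t-1,i}^2}{\alpha t}\le\frac1{p_{t,i}}\le\frac{2d_{t-1,i}^2}{\alpha t}+2K.\tag{11}$$

Let $t_0=\lfloor T_1/4\rfloor$, and consider the rounds $t\in(t_0,2t_0]$ with $d_{t-1,2}<\eta t_0$. The increments of $d_{t,2}$ have conditional mean 1. By (11), their sum over these rounds is at most $\eta t_0+2\eta^2t_0/\alpha+2K$. For small $\eta=\eta(\alpha)$ and large $T$, the expected number of these rounds is therefore at most $t_0/2$. Hence $d_{2t_0,2}\ge\eta t_0$ with probability at least $1/2$.

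On this event, (11) gives constants $c_1,c_2>0$, depending only on $\alpha$ and $\xi$, with two properties throughout $(2t_0,T_1]$.

- Each pull of arm 2 adds at least $c_1T$ to $d_{t,2}$.
- While $d_{t-1,2}<10T$, we have $p_{t,2}\ge c_2/T$.

Split this interval into $\lceil10/c_1\rceil$ nearly equal blocks. With conditional probability bounded below, each block contains a pull of arm 2 or finds the threshold already reached. Thus
$$\Pr(d_{T_1,2}\ge10T)\ge\delta_0$$
for some $\delta_0=\delta_0(\alpha,\xi)>0$.

For a clone, $d_{t,i}-3\Delta t$ is a martingale. By (11), its variance $v_t$ satisfies
$$v_t\le v_{t-1}+\frac{18\Delta^2}{\alpha t}\big(v_{t-1}+9\Delta^2t^2\big)+18\Delta^2K .$$
If $36\Delta^2\le\alpha$, induction gives $v_t\le324\Delta^4t^2/\alpha+36\Delta^2Kt$. The average over the clones obeys the same variance bound. By Chebyshev's inequality, the average of $d_{T_1,i}$ exceeds $4\Delta T_1$ with probability at most $324\Delta^2/\alpha+36K/T_1$. This is at most $\delta_0/2$ for small $\Delta$ and large $T$.

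Let $E$ be the event that $d_{T_1,2}\ge10T$ and that this average is at most $4\Delta T_1$. Then $\Pr(E)\ge\delta_0/2$. If $E$ fails, use type C until the end. From now on, condition on any history in $E$.

**Step 2: The clones catch up at little gain to the learner.** Use type B up to time $\tau$, the first $t$ with $\hat L_{t,1}>9T$ or $t=T_3$. Use type C afterwards.

A clone is *recovering* in a type B round $t$ if $t\le T_2$ and $d_{s,i}>Y$ for all $T_1\le s<t$. Recovering clones have loss $1-\Delta$, and the other clones have loss 1. Since $\mathbb E\hat L_{\tau,1}\le T/2$,
$$\Pr(\tau<T_3)\le1/18.\tag{12}$$

The learner's expected gain over arm 1 in these rounds is
$$W=\mathbb E\sum_{T_1<t\le\tau}\Big(p_{t,2}+\Delta\sum_{i\text{ recovering}}p_{t,i}\Big)=\mathbb E[D_{\tau,1}-D_{T_1,1}].$$
Put $U=\mathbb E\max_j(-d_{\tau,j})\ge0$. Arm 1 minimizes $D_{T_1,j}$, so $V_{T_1}+D_{T_1,1}\le2\sqrt\alpha\,Y$. Lemma 2 then gives
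$$U\le\mathbb E[V_\tau+D_{\tau,1}]\le C_1Y+W,\tag{13}$$
where $C_1$ depends only on $\alpha$.

Define $f(d)=1/d$ for $d\ge Y$, and $f(d)=(2Y-d)/Y^2$ otherwise. This function is positive and convex, and $f(d)\le2/Y+(-d)_+/Y^2$. In a type B round, $d_{t,i}$ has drift $-\Delta$ if the clone is recovering and zero drift otherwise. By convexity,
$$\mathbb E_tf(d_{t,i})-f(d_{t-1,i})\ge\begin{cases}\Delta/d_{t-1,i}^2&\text{if $i$ is recovering},\\0&\text{otherwise}.\end{cases}$$

A recovering clone has $p_{t,i}\le\alpha T_2/d_{t-1,i}^2$. Also $d_{t-1,2}\ge T$ for $T_1<t\le\tau$, so $p_{t,2}\le\alpha/T$. Summing gives
$$W\le\alpha+\alpha T_2K\Big(\frac2Y+\frac U{Y^2}\Big)\le\alpha+100\alpha\xi(2Y+U).$$
Require $100\alpha\xi\le1/2$. Combining with (13) gives
$$W\le2\alpha+C_2\xi Y,\qquad U\le C_2Y,\tag{14}$$
where $C_2$ depends only on $\alpha$.

**Step 3: Many clones stay close to arm 1.** Call a clone *tied* if $d_{s,i}\le Y$ for some $s\in[T_1,\min\{T_2,\tau\}]$. Let $n_i$ be its number of recovering rounds. Then
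$$\Delta\,\mathbb En_i=d_{T_1,i}-\mathbb Ed_{\tau,i}\le d_{T_1,i}+U .$$
For large $T$, the average of $\mathbb En_i$ over the clones is therefore at most $5T_1$. If $\tau=T_3$, every clone that is not tied has $n_i=99T_1$. Markov's inequality gives
$$\Pr(\tau=T_3\text{ and fewer than half of the clones are tied})\le10/99.\tag{15}$$

From the moment a clone ties until time $\tau$, the process $d_{t,i}$ is a martingale. Hence
$$\mathbb E\big[(d_{\tau,i})_+\mathbb 1\{i\text{ tied}\}\big]\le Y+U .$$
After $\tau$, it is nondecreasing with mean increments 1. Put $\tau'=\tau+\lceil Y\rceil$, which is at most $T$ for large $T$, and put $C_3=C_2+3$. Then
$$\mathbb E\big[(d_{\tau',i})_+\mathbb 1\{i\text{ tied}\}\big]\le C_3Y .$$
Apply Markov's inequality twice. With probability at least $9/10$, at most a quarter of the clones are tied and have $d_{\tau',i}>40C_3Y$.

Combining this with (12) and (15), the following holds with probability more than $1/2$: we have $\tau=T_3$, and at least $(K-2)/4\ge K/12$ clones satisfy $d_{t,i}\le40C_3Y$ throughout $[\tau,\tau']$.

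**Step 4: The learner pays.** On that event, consider any round $t\in(\tau,\tau']$. Either $p_{t,1}\le1/2$, or $y_{t,1}\le\sqrt{2\alpha T}\le\sqrt\alpha\,Y$. In the second case, each of the clones just counted has
$$p_{t,i}\ge\frac{\alpha}{2K(40C_3+\sqrt\alpha)^2}.$$
In both cases $1-p_{t,1}\ge c_3$, for some $c_3>0$ depending only on $\alpha$.

The type C rounds therefore contribute conditional expected regret at least $c_3Y/2$. Choose $\xi$ so that $C_2\xi\le c_3/8$. For large $T$, (14) gives $W\le c_3Y/4$. Removing the conditioning,
$$\mathrm{Reg}_T\ge\Pr(E)\,\frac{c_3Y}4\ge\frac{\delta_0c_3}8\sqrt{KT}.\qquad∎$$
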